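\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\tO}{\widetilde O}
\newcommand{\cD}{\mathcal D}
\allowdisplaybreaks

\begin{document}
\title{Likelihood Ratios and Spurious Components\\ in Finite Mixtures of Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much likelihood a mixture of Ising models gains on a binary contingency table drawn from a single population. For $N$ uniform observations of $d$ variables with $N/d\to\alpha\ne K$, we find the exact limit of the maximized likelihood of the $K$-component model, with no restriction on its parameters. When $\alpha>K$, all but one of the fitted components memorize about $d$ observations each, and the likelihood ratio statistic exceeds $4\log 2\approx2.77$ times its nominal degrees of freedom. When $N/d^2\to\infty$, this ratio diverges under every Ising model of bounded width, even if the components share their main effects. In these settings the chi-square test and AIC find subpopulations that do not exist, with probability tending to one.
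\end{abstract}

\section{Introduction}
The Ising model is the loglinear model for binary variables that contains all pairwise interactions. A table of $d$ such variables has $2^d$ cells, so in most applications nearly all counts are small or zero. \citet{miao} proposed finite mixtures of Ising models for these sparse tables. Each component is read as a subpopulation with its own pattern of associations.

This reading depends on knowing how much a mixture improves the fit when there are no subpopulations. For the Rochdale data, \citet{miao} report that a likelihood ratio test favors two components over one with a p-value below $0.001$, although one component already passes a test of fit. Their smaller component has weight $0.14$, and all $28$ of its possible associations have posterior probability $1.0$. One would like to know whether a small, strongly coupled component with a large likelihood gain can arise from noise alone.

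For a fixed number of variables, it is well known that likelihood ratios of mixtures do not have chi-square limits. The limit is typically the supremum of a squared Gaussian process \citep{chernoff,dacunha,liu03}. For normal location mixtures with unbounded means the statistic diverges \citep{hartigan}, at the rate $\log\log N$ \citep{bickel,liu04}. See \citet{zhang} for recent results on nonparametric mixtures. This theory lets every cell count tend to infinity, so it does not describe a sparse table.

For a growing number of variables, likelihood ratios are understood in models such as Gaussian covariance models \citep{bai09} and logistic regression \citep{sur,candes}. For sparse loglinear models, much attention has gone to the existence of the maximum likelihood estimator \citep{fienberg,skalski}. These results concern concave log-likelihoods. We are not aware of an earlier result on the likelihood ratio of Ising mixtures in growing dimension.

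The contributions of this paper are organized as follows. Section~\ref{sec:model} defines the model and the statistic. In Section~\ref{sec:sparse} we find the exact limit of the statistic for uniform data when $N$ is proportional to $d$, and describe every fit that nearly attains it. In Section~\ref{sec:large} we give lower bounds for all larger sample sizes. Section~\ref{sec:disc} discusses consequences and limitations, and Section~\ref{sec:app} contains the proofs.

\section{Ising Mixture Models}\label{sec:model}
\subsection{Notation}
We code the two levels of each variable as $\pm1$ and write $[d]=\{1,\dots,d\}$. An Ising model is a distribution on $\{\pm1\}^d$ of the form
\[
q(x)\propto\exp\Big(\sum_a h_ax_a+\sum_{a<b}J_{ab}x_ax_b\Big),
\]
where $h\in\mathbb R^d$ and $J$ is symmetric with zero diagonal. The variables $(1+x_a)/2$ give the $0/1$ parametrization of \citet{miao}. By \emph{main effects} we mean the linear coefficients in that parametrization. A $K$-component Ising mixture is $\sum_{k\le K}w_kq_k$, where the $q_k$ are Ising models and the $w_k$ are positive weights with sum one.

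The observations $X_1,\dots,X_N$ are i.i.d. All limits are taken as $d\to\infty$, with $N=N(d)$ and $K$ fixed. An event holds \emph{with high probability} if its probability tends to one.

\subsection{Likelihood ratio statistics}
Let $\ell_K$ be the supremum of $\sum_i\log p(X_i)$ over all $K$-component Ising mixtures $p$. It need not be attained. The statistic for testing one component against $K$, and its nominal degrees of freedom, are
\[
\Lambda_K=2(\ell_K-\ell_1),\qquad \nu_K=(K-1)\{1+d(d+1)/2\}\sim (K-1)d^2/2 .
\]
We also use the gains over the uniform distribution, of a mixture on the whole sample and of one Ising model on a subsample $T\subset[N]$:
\[
G_K=2(\ell_K+Nd\log2),\qquad \Psi(T)=2\sup_q\sum_{i\in T}\log\{2^dq(X_i)\}.
\]
Clearly $0\le\Psi(T)\le2|T|d\log2$.

\section{The likelihood ratio of Ising mixture models}\label{sec:main}
Since $\sum_kw_kq_k\le\max_kq_k$, and since equal weights are allowed,
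\begin{equation}\label{eq:part}
0\le\max_{T_1,\dots,T_K}\sum_k\Psi(T_k)-G_K\le2N\log K,
\end{equation}
where the maximum is over partitions of $[N]$. The problem is thus to control $\Psi$ on all subsamples at once. A theory of the Ising likelihood for i.i.d.\ data does not do this. For example, the observations whose first two variables agree form half of a uniform sample. On that half the correlation matrix is singular and the maximum likelihood estimator does not exist. A mixture is free to select such subsamples and to send its parameters to infinity. All results below are proved in the Appendix.

\subsection{Examples and main results for sparse tables}\label{sec:sparse}
We begin with a population that has no structure of any kind.

\begin{assumption}\label{as:unif}
The observations are uniformly distributed on $\{\pm1\}^d$.
\end{assumption}

One component can reproduce almost $d$ observations exactly. The construction is the projection rule for associative memories \citep{kanter}. The use of such limiting components in mixtures also appears in \citet{montufar}.

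\begin{example}\label{ex:mem}
Fix $\varepsilon>0$ and a set $T$ of $m\le(1-\varepsilon)d$ indices. Let $P$ be the projection onto the orthogonal complement of the vectors $(1,X_i)\in\mathbb R^{d+1}$, $i\in T$. Then $q_t(x)\propto\exp\{-t\|P(1,x)\|^2\}$ is an Ising model. \citet{odlyzko} proved that for $m\le n-10n/\log n$, the span of $m$ independent uniform vectors of $\{\pm1\}^n$ contains a sign vector other than these and their negatives with probability $O(n^3(3/4)^n)$. (See \citet{xie} for the sharp range of $m$.) Under Assumption~\ref{as:unif}, outside an event of exponentially small probability, $q_t$ therefore converges to the uniform distribution on $\{X_i:i\in T\}$ as $t\to\infty$. In particular $\Psi(T)\ge2m(d\log2-\log m)$.
\end{example}

Larger subsamples are governed by the function
\[
f(\alpha)=\alpha+\alpha(\alpha-1)\log(1-1/\alpha)=\sum_{k\ge0}\frac{\alpha^{-k}}{(k+1)(k+2)},\qquad\alpha\ge1 .
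\]
It is convex and decreases strictly from $f(1)=1$ to $1/2$. The same function centers the Gaussian likelihood ratio for a covariance matrix \citep{bai09}. Our key estimate says that selecting the subsample after seeing the data gains nothing to leading order.

\begin{proposition}\label{prop:sub}
Let Assumption~\ref{as:unif} hold, fix $1<\alpha_0<\alpha_1$, and let $N\le\alpha_1d$. For each $\varepsilon>0$, with high probability,
\[
\Psi(T)\le\{f(|T|/d)+\varepsilon\}d^2\quad\text{for all }T\subset[N]\text{ with }|T|\ge\alpha_0d .
\]
If $T$ is nonrandom and $|T|/d\to\alpha>1$, then $\Psi(T)/d^2\to f(\alpha)$ in probability.
\end{proposition}

As a subsample grows past $d$ observations, its gain thus drops from $2d^2\log2$ to $d^2$. This drop determines the behavior of the mixture.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:unif} hold and let $N/d\to\alpha\in(0,\infty)$.
\begin{enumerate}
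\item[(a)] If $\alpha<K$, then with high probability $\ell_K=-N\log N$, the log-likelihood of the saturated model.
\item[(b)] If $\alpha>K$, then in probability
\[
\frac{G_K}{d^2}\to2(K-1)\log2+f(\alpha-K+1),\qquad
\frac{\Lambda_K}{d^2}\to2(K-1)\log2+f(\alpha-K+1)-f(\alpha).
\]
\item[(c)] Let $\alpha>K$, and let $\sum_k\hat w_k\hat q_k$ be any fitted mixture with log-likelihood $\ell_K-o_P(d^2)$. Assign each observation to a component that maximizes $\hat w_k\hat q_k(X_i)$, and number the resulting classes $T_1,\dots,T_K$ by increasing size. Then for every $k<K$,
\[
|T_k|=\{1+o_P(1)\}d,\qquad \frac1{|T_k|}\sum_{i\in T_k}\log\hat q_k(X_i)=o_P(d).
\]
\end{enumerate}
\end{theorem}

Part (c) describes the spurious components. Each one gives probability $e^{-o(d)}$ to most of about $d$ observed cells, whose true probability is $2^{-d}$.

\begin{example}
Let $N=3d$ and $K=2$. Then $G_1/d^2\to0.567\ldots$, $G_2/d^2\to2$ and $\Lambda_2/\nu_2\to2.86\ldots$. The fit reports two subpopulations, containing one third and two thirds of the sample. The chi-square distribution with $\nu_2$ degrees of freedom would put the ratio $\Lambda_2/\nu_2$ at $1+O_P(1/d)$.
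\end{example}

\subsection{Main results for larger samples}\label{sec:large}
The gain from memorization persists when the sample is much larger than $d$.

\begin{proposition}\label{prop:mid}
Let Assumption~\ref{as:unif} hold, with $N/d\to\infty$ and $\log N=o(d)$. Then for every $K\ge1$ we have $2(\ell_{K+1}-\ell_K)\ge\{2\log2-o_P(1)\}d^2$.
\end{proposition}

One might hope to avoid the problem by bounding the parameters. One might also require all components to have the same main effects, as in Assumption 5.1 of \citet{miao}. Once the observations far outnumber the parameters, neither restriction helps. We show this for a general population, which may have strong and long-range dependence.

\begin{assumption}\label{as:width}
The observations follow an Ising model $p$ of bounded width: $|h_a|+\sum_b|J_{ab}|\le M$ for all $a$, where $M$ does not depend on $d$.
\end{assumption}

\begin{theorem}\label{thm:large}
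Let Assumption~\ref{as:width} hold, with $K\ge2$ and $N/d^2\to\infty$. Then
\[
\Lambda_K/\nu_K\ge\{1-o_P(1)\}\log\min\{\log(N/d^2),\,d\}.
\]
The bound remains true if every component under the alternative must have the main effects of $p$, and interactions within $d^{-1/2}$ of those of $p$.
\end{theorem}

This is a high-dimensional form of the phenomenon of \citet{hartigan}. It occurs on a finite sample space, and the iterated logarithm multiplies the whole number of parameters. No upper limit on $N$ is needed. The three regimes together give the following conclusion.

\begin{corollary}\label{cor}
Let Assumption~\ref{as:unif} hold, with $K\ge2$ and any $N$ such that $\liminf N/d>K$. Then $\Lambda_K/\nu_K\ge4\log2-o_P(1)$. With high probability, the chi-square test with $\nu_K$ degrees of freedom rejects one component at any fixed level, and AIC prefers $K$ components to one.
\end{corollary}

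\section{Discussion}\label{sec:disc}
We have identified two sources of spurious fit in Ising mixtures. In very sparse tables, an extra component concentrates on about $d$ observations. In larger tables, it searches through a very large set of nearly uncorrelated perturbations of the true model. A gain of two or three times the number of added parameters is therefore not, by itself, evidence of a subpopulation. Our results are asymptotic in $d$, and do not decide whether the components found in the eight-variable Rochdale table are real.

Several questions remain open. Theorem~\ref{thm:main} is exact, but it is proved only for the uniform distribution, excludes $\alpha=K$, and allows the main effects to differ between components. Proposition~\ref{prop:mid} and Theorem~\ref{thm:large} are lower bounds, and we have not proved matching upper bounds. Finally, the results concern maxima of the likelihood. They do not show that a posterior distribution favors spurious components. They do suggest caution with posterior approximations built around high modes of the likelihood, since such modes may carry little posterior mass.

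\section{Appendix}\label{sec:app}
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For matrices, $O(\cdot)$ refers to the operator norm. The symbol $\tO$ hides constants and powers of $\log d$. A \emph{sign vector} is a random element $x$ of $\{\pm1\}^n$, and $\cD(x)$ is the Kullback--Leibler divergence of its law from the uniform law. The functional $\cD$ is convex in the law and does not increase when coordinates are dropped. It changes by at most $nH_2(\delta)$ when an expected fraction at most $\delta\le1/2$ of the coordinates is altered, where $H_2$ is the binary entropy.

For Proposition~\ref{prop:sub} we may restrict to Ising models with $h=0$. Indeed, replace $X_i$ by $(\epsilon_i,\epsilon_iX_i)$ with independent uniform signs $\epsilon_i$, and replace $q$ by $(x_0,x)\mapsto q(x_0x)/2$. This is a bijection onto the models with $h=0$ on $d+1$ variables, and it preserves $\Psi$. Until the end of the proof of that proposition we write $d$ for $d+1$.

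Let $S_T=|T|^{-1}\sum_{i\in T}X_iX_i^\top$. If, for the given data, a sign vector $x$ satisfies $Exx^\top=S_T$, then the average of $\log q(X_i)$ over $T$ equals $E\log q(x)$ for every $q$. Gibbs' inequality gives
\begin{equation}\label{eq:dual}
\Psi(T)\le2|T|\,\cD(x).
\end{equation}
We shall construct such an $x$ with small $\cD(x)$. The moments must match exactly, because the parameters of $q$ are unbounded. Lemma~\ref{lem:1} matches them approximately. Lemmas~\ref{lem:2} and~\ref{lem:3} create room to absorb the error, and Lemma~\ref{lem:4} removes the degeneracies of a selected subsample.

Put $I(\alpha)=f(\alpha)/(2\alpha)$. Let $X$ be an $m\times d$ matrix of independent uniform signs, let $S=X^\top X/m$, and put $S^\lambda=\lambda^2S+(1-\lambda^2)\mathrm{Id}$ for $0<\lambda<1$. If $m/d\to\alpha>1$, the spectral distribution of $S$ converges to the Marchenko--Pastur law, under which $\log s$ has mean $-2I(\alpha)$ \citep{bai10}. Hence, in probability,
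\begin{equation}\label{eq:mp}
-\frac1{2d}\log\det S^\lambda\to I_\lambda(\alpha),\qquad\text{where } I_\lambda(\alpha)\le I(\alpha)\text{ and }\lim_{\lambda\to1}I_\lambda(\alpha)=I(\alpha).
\end{equation}
The inequality follows from concavity of the logarithm. We also use the standard bound $(E\|X\|^k)^{1/k}\le C(\sqrt m+\sqrt d+\sqrt k)$ for $k\ge1$.

\begin{lemma}\label{lem:1}
Fix $\lambda\in(0,1)$ and $\beta\in(0,1/2]$ with $1+4\beta^2<\alpha_0$. Let $\alpha_0d\le m\le\alpha_1d$ and $\mu\in[-\beta,\beta]^d$, and write $\sigma_a=(x_a-\mu_a)/(1-\mu_a^2)^{1/2}$. For large $d$, uniformly in $m$ and $\mu$, with probability at least $1-e^{-d\log d}$ over $X$ there is a sign vector $x$ with
\[
\cD(x)\le\{I(m/d)+2\beta\}d,\qquad\|E\sigma\|+\|E\sigma\sigma^\top-S^\lambda\|_F=\tO(1).
\]
\end{lemma}

\begin{proof}
We use a second moment argument of the kind used for symmetric perceptrons \citep{aubin}.

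\emph{Step 1: construction.} Mehler's kernel is
\[
\kappa_r(s,y)=(1-r^2)^{-1/2}\exp\Big\{\frac{s^2}2-\frac{(s-ry)^2}{2(1-r^2)}\Big\}=\sum_{k\ge0}\frac{r^k}{k!}\mathrm{He}_k(s)\mathrm{He}_k(y).
\]
It is the $N(ry,1-r^2)$ density at $s$ divided by the standard normal density at $s$. Let $\pi$ be the product law with mean $\mu$, and put
\[
u_a(y)=E_\pi\kappa_\lambda(\sigma_a,y),\qquad w_a(y)=E_\pi\sigma_a\kappa_\lambda(\sigma_a,y).
\]
These functions and their derivatives of each order are bounded uniformly in $\mu$. Write $\hat F_k=EF^{(k)}(g)$ for $g$ standard normal. Under $\pi$, $\sigma_a$ has mean zero and variance one. Dropping the index $a$, we get
\begin{equation}\label{eq:herm}
\hat u_0=1,\quad\hat u_1=\hat u_2=0,\quad\hat w_0=0,\quad\hat w_1=\lambda .
\end{equation}
Let $\xi_1,\dots,\xi_d$ be the columns of $X$, and let $\xi$ be a generic column. Let $v$ be uniform on the unit sphere of $\mathbb R^m$, conditioned on the event $\|v\|_\infty\le m^{-1/2}\log d$, which has probability $1-o(1)$. Put $n_a(v)=E_\xi u_a(\xi\cdot v)$ and
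\[
\omega(x)=\pi(x)\,E_v\prod_a\frac{\kappa_\lambda(\sigma_a,\xi_a\cdot v)}{n_a(v)},\qquad \omega[F]=\sum_x\omega(x)F(x),\qquad Z=\omega[1].
\]
Then $EZ=1$. Our candidate law is $\omega/Z$.

Take an independent copy $v'$ of $v$, and put $\rho=v\cdot v'$, $y=\xi\cdot v$ and $y'=\xi\cdot v'$. With $\langle F\rangle_a=E_\xi F/\{n_a(v)n_a(v')\}$, define
\begin{gather*}
U_a=\langle u_a(y)u_a(y')\rangle_a,\qquad W_a=\langle w_a(y)w_a(y')\rangle_a,\qquad Q_a=\langle\xi\xi^\top u_a(y)u_a(y')\rangle_a,\\
p_a=\langle\xi\,w_a(y)u_a(y')\rangle_a,\qquad p'_a=\langle\xi\,u_a(y)w_a(y')\rangle_a .
\end{gather*}
The columns are independent and $S_{ab}=\xi_a\cdot\xi_b/m$. Therefore, for $a\ne b$,
\begin{equation}\label{eq:three}
\begin{gathered}
EZ^2=E_{v,v'}\prod_cU_c,\qquad E\,\omega[\sigma_a]^2=E_{v,v'}W_a\prod_{c\ne a}U_c,\\
E\,\omega[\sigma_a\sigma_b-\lambda^2S_{ab}]^2=E_{v,v'}\Big\{W_aW_b-\lambda^2\frac{p_a\cdot p_b+p_a'\cdot p_b'}m+\lambda^4\frac{\operatorname{tr}Q_aQ_b}{m^2}\Big\}\prod_{c\ne a,b}U_c .
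\end{gathered}
\end{equation}
As $\sigma_a$ and $S_{ab}$ are bounded, each integrand is at most $C\prod_cU_c$ in absolute value.

Let $(g,g')$ be standard normal variables with correlation $\rho$, and put $\tau_j=\sum_iv_i^{4-j}v_i'^j=\tO(1/d)$. For $F$ with bounded derivatives,
\begin{equation}\label{eq:edge}
E_\xi F(y,y')=EF(g,g')-\frac1{12}\sum_{j=0}^4\binom4j\tau_j\,E\partial_1^{4-j}\partial_2^jF(g,g')+\tO(d^{-2}).
\end{equation}
To see this, replace the signs by normal variables one at a time, using Taylor's formula with sixth-order remainder. Then make the same replacement in the fourth-order terms. In particular $n_a(v)=1-\tau_0\hat u_4/12+\tO(d^{-2})$.

\emph{Step 2: large overlaps.} The Hermite expansion gives $Eu_a(g)u_a(g')=E\kappa_r(\sigma_a,\sigma'_a)$, where $r=\lambda^2\rho$ and $\sigma_a,\sigma'_a$ are independent under $\pi$. The inequality $z^2/(2c)\ge sz-cs^2/2$ shows that
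\[
\kappa_r(s,y)\le(1-r^2)^{-1/2}\exp(rsy-r^2s^2/2).
\]
Hoeffding's lemma gives $Ee^{t\sigma_a'}\le\exp\{t^2/(2-2\mu_a^2)\}$, and we have $\sigma_a^2\le(1+|\mu_a|)/(1-|\mu_a|)$. Hence
\[
Eu_a(g)u_a(g')\le(1-r^2)^{-1/2}e^{2\beta^2r^2}\le(1-\rho^2)^{-(1+4\beta^2)/2}.
\]
By \eqref{eq:edge}, $\prod_cU_c\le e^{\tO(1)}(1-\rho^2)^{-(1+4\beta^2)d/2}$. The density of $\rho$ is at most $C\sqrt m(1-\rho^2)^{(m-3)/2}$, and $1+4\beta^2<\alpha_0$. So for a large constant $C$, the pairs with $|\rho|>d^{-1/2}\log^Cd$ contribute $O(d^{-10})$ to \eqref{eq:three}. We discard them. The remaining set of pairs is invariant under $v'\mapsto-v'$. Call a term \emph{odd} if this map changes its sign. Odd terms integrate to zero.

\emph{Step 3: small overlaps.} The Taylor series of $EF(g)H(g')$ in $\rho$ is $\sum_k\hat F_k\hat H_k\rho^k/k!$. From \eqref{eq:herm} and \eqref{eq:edge} we obtain
\begin{align*}
U_a&=1+\hat u_3^2(\rho^3/6-\tau_2\rho/2)+\tO(d^{-2}),\\
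W_a&=\lambda^2\rho+\hat w_2^2(\rho^2-\tau_2)/2+O(|\tau_1|+|\tau_3|)+\tO(d^{-3/2}).
\end{align*}
Each product of the $U_c$ in \eqref{eq:three} is thus $1$, plus an odd term of size $\tO(d^{-1/2})$, plus $\tO(1/d)$. By the symmetries of the law of $v$, we have $E\rho^2=1/m$ and $E\tau_1^2=E\tau_3^2=\tO(d^{-3})$.

Expanding in $\xi_i$ gives $E\xi_iF(y,y')=(v_i,v_i')\cdot E\nabla F(g,g')+\tO(d^{-3/2})$. With \eqref{eq:herm}, this yields $\|p_a-\lambda v\|+\|p'_a-\lambda v'\|=\tO(1/d)$. The diagonal entries of $Q_a$ equal $U_a$, and its off-diagonal part has bounded Frobenius norm by Bessel's inequality. Hence $\operatorname{tr}Q_aQ_b=m+\tO(1)$.

The expression in braces in \eqref{eq:three} is therefore $\lambda^4(\rho^2-1/m)$, plus an odd term of size $\tO(d^{-3/2})$, plus a term of mean absolute value $\tO(d^{-2})$. It follows that
\[
EZ^2=1+o(1),\qquad E\,\omega[\sigma_a]^2=\tO(1/d),\qquad E\,\omega[\sigma_a\sigma_b-\lambda^2S_{ab}]^2=\tO(d^{-2}).
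\]
The diagonal entries are covered by the identity $\sigma_a^2=1-2\mu_a\sigma_a/(1-\mu_a^2)^{1/2}$. By Markov's inequality, with probability at least $3/4$ we have $Z\ge1/2$ and $\omega/Z$ satisfies the required moment bound.

\emph{Step 4: entropy.} Project a uniform unit vector onto a subspace of dimension at most $d\le m/\alpha_0$. The density of the projection is at most $C$ times its density under $N(0,\mathrm{Id}/m)$, by Stirling's formula. Moreover,
\begin{equation}\label{eq:gauss}
E_{v\sim N(0,\mathrm{Id}/m)}\prod_a\kappa_\lambda(\sigma_a,\xi_a\cdot v)=(\det S^\lambda)^{-1/2}\exp\big[-\tfrac12\sigma^\top\{(S^\lambda)^{-1}-\mathrm{Id}\}\sigma\big].
\end{equation}
So $\omega(x)/\{Z\pi(x)\}$ is at most $e^{\tO(1)}$ times \eqref{eq:gauss}. Since $\operatorname{tr}S^\lambda=d$, the moment bound shows that the quadratic form has mean $\tO(\sqrt d)$ under $\omega/Z$. Also $2^d\pi(x)\le e^{\beta d}$. By \eqref{eq:mp}, applied along subsequences, both conclusions of the lemma hold with probability at least $1/2$.

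\emph{Step 5: concentration.} The pairs $(E\sigma,E\sigma\sigma^\top)$ of all sign vectors satisfying the stated bound on $\cD$ form a nonrandom compact convex set. Let $F(X)$ be the Euclidean distance from $(0,S^\lambda)$ to this set. Then $F$ is a maximum of functions $\lambda^2\operatorname{tr}(HS)+\text{constant}$, with $H$ symmetric, of zero diagonal, and $\|H\|_F\le1$. Flipping the entry $X_{ia}$ changes $\operatorname{tr}(HS)$ by $\pm4(XH)_{ia}/m$. If $X^{ia}$ is the flipped matrix, then
\[
V:=\sum_{i,a}\{F(X)-F(X^{ia})\}_+^2\le16\|X\|^2/m^2 .
\]
The Efron--Stein inequality gives $\operatorname{Var}F=O(1/d)$, so $EF=\tO(1)$ by Step 4. By \citet[Theorem 2]{bblm}, $\|(F-EF)_+\|_{L^k}\le C\sqrt k\,\|\sqrt V\|_{L^k}$ for $k\ge2$. For $k=d\log d$ this is $O(\log d)$, and Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:2}
Fix $\beta$ as in Lemma~\ref{lem:1} and $C_0\ge1$. For each sufficiently small fixed $t>0$, the following holds with high probability. For every $T\subset[N]$ with $|T|\ge\alpha_0d$ and every correlation matrix $A$ with $\|A\|\le C_0$, there is a sign vector $x$ with $\cD(x)\le\{I(|T|/d)+2\beta\}d$ and
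\[
Exx^\top=(1-t^2)S_T+t^2A+E_1+E_2,\qquad\|E_1\|\le Ct^4,\quad\|E_2\|_F=\tO(1).
\]
The matrices $E_1,E_2$ are symmetric, and $C$ depends only on $C_0,\alpha_0,\alpha_1$.
\end{lemma}

\begin{proof}
For small $t$ there is an odd function $\psi$ with finitely many values such that $|\psi(s)|\le\min(\beta,t|s|)$ and $E\{\psi(g)-tg\}^2\le t^6$ for standard normal $g$. Take $\lambda^2=1-t^4$. There are $e^{O(d)}$ pairs $(T,\mu)$ with $\mu\in\psi(\mathbb R)^d$. With high probability Lemma~\ref{lem:1} holds for all of them, and all $\|S_T\|$ are bounded.

Draw $g\sim N(0,A)$, put $\mu_a=\psi(g_a)$, and draw $x$ from the law that Lemma~\ref{lem:1} provides for $(T,\mu)$. The bound on $\cD(x)$ follows by convexity. We have $x=\mu+D\sigma$ with $D=\operatorname{diag}\{(1-\mu_a^2)^{1/2}\}$.

Let $c_k$ and $e_k$ be the orthonormal Hermite coefficients of $\psi$ and $(1-\psi^2)^{1/2}$. Then $c_0=0$, $c_1^2=t^2+O(t^4)$ and $e_0^2=1-t^2+O(t^4)$, and the other squared coefficients sum to $O(t^4)$. Write $\circ$ for the entrywise product. Entrywise multiplication by a correlation matrix does not increase the operator norm. Hence
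\[
E\mu\mu^\top=\sum_kc_k^2A^{\circ k}=t^2A+O(t^4),\qquad
E\,DS_T^\lambda D=\sum_ke_k^2\,S_T^\lambda\circ A^{\circ k}=(1-t^2)S_T+O(t^4).
\]
Replacing $E(\sigma\sigma^\top\mid\mu)$ by $S_T^\lambda$ causes a Frobenius error $\tO(1)$. For the cross terms put $z=DE(\sigma\mid\mu)$. Then $\|E\mu z^\top\|_F^2\le\|E\mu\mu^\top\|\,E\|z\|^2=\tO(1)$.
\end{proof}

The next lemma is deterministic. It removes the error $E_2$.

\begin{lemma}\label{lem:3}
For $C_0\ge1$ and $0<\varepsilon\le1$ there are $C=C(C_0)$ and $p=p(\varepsilon)$ with the following property. Let $A$ be an $n\times n$ correlation matrix with spectrum in $[1/C_0,C_0]$, and let $R\ge2$. Suppose that
\begin{enumerate}
\item[(i)] a sign vector $x$ has $Exx^\top=A+E_1+E_2$, with $E_1,E_2$ symmetric, $\|E_1\|\le\varepsilon$ and $\|E_2\|_F\le R$;
\item[(ii)] for each $B\subset[n]$ with $|B|\le R^p$, some sign vector $s$ on $B$ has $\|Ess^\top-A_{BB}\|\le\varepsilon$.
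\end{enumerate}
Then there is a sign vector $x'$ with $\|Ex'x'^\top-A\|\le C\varepsilon$. It can be coupled with $x$ so that the expected number of differing coordinates is at most $C\varepsilon n+R^p$.
\end{lemma}

\begin{proof}
Put $\zeta=\varepsilon/R$ and $L=\lceil\varepsilon^{-2}\rceil$. We define subspaces $V_1\subset\dots\subset V_{L+1}$, with orthogonal projections $P_j$ and $r_j=\max(1,\dim V_j)$. Let $V_1$ be spanned by the eigenvectors of $E_2$ whose eigenvalues exceed $\varepsilon$ in modulus, so $r_1\le\zeta^{-2}$.

Given $V_j$, let $B_j=\{a:(P_j)_{aa}>\zeta^4/r_j\}$, and let $Q_j$ be the coordinate projection onto the complement of $B_j$. Let $\Theta_j$ be the spectral projection of $Q_jP_jQ_j$ for its eigenvalues above $\zeta^2$. Then $\Pi_j=\mathrm{Id}-Q_j+\Theta_j$ is an orthogonal projection, and
\begin{equation}\label{eq:proj}
\|P_j(\mathrm{Id}-\Pi_j)\|\le\zeta,\qquad\operatorname{rank}\Theta_j\le r_j,\qquad(\Theta_j)_{aa}\le\zeta^2/r_j .
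\end{equation}
Let $V_{j+1}$ be the sum of $V_j$ and the ranges of $\Pi_j$ and $A\Pi_j$. We have $|B_j|\le r_j^2\zeta^{-4}$ and $r_{j+1}\le5r_j^2\zeta^{-4}$. Hence $|B_j|\le R^p$ for all $j\le L$ and a suitable $p(\varepsilon)$.

Fix $j$ and write $B=B_j$. Take $s$ from (ii), multiplied by a uniform sign so that it has mean zero. Independently of $x$, let $z$ be the sum of $A_{\cdot B}A_{BB}^{-1}s$ and an independent centered normal vector with covariance $A-A_{\cdot B}A_{BB}^{-1}A_{B\cdot}$. Then $z_B=s$ and $Ezz^\top=A+O(\varepsilon)$. Put $y_j=x+\Pi_j(z-x)$. It equals $s$ on $B$ and $x+\Theta_j(z-x)$ elsewhere. By \eqref{eq:proj},
\begin{equation}\label{eq:sup}
E\|\Theta_j(z-x)\|_\infty^2\le(\zeta^2/r_j)\,E\|\Theta_j(z-x)\|^2\le C\zeta^2R\le C\varepsilon^2 .
\end{equation}
Also $\|(\mathrm{Id}-\Pi_j)E_2(\mathrm{Id}-\Pi_j)\|\le\varepsilon+\zeta^2R$, since $V_1\subset V_j$. Therefore
\[
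Ey_jy_j^\top=A-F_j-F_j^\top+O(\varepsilon),\qquad F_j=(\mathrm{Id}-\Pi_j)A\Pi_j .
\]
The range of $F_j$ lies in $V_{j+1}$, so \eqref{eq:proj} gives $F_j=(P_{j+1}-P_j)F_j+O(\varepsilon)$. The projections $P_{j+1}-P_j$ have mutually orthogonal ranges. The average of $F_1,\dots,F_L$ thus has norm at most $C_0/\sqrt L+O(\varepsilon)=O(\varepsilon)$. Let $y=y_j$ with $j$ uniform on $[L]$. Then $Eyy^\top=A+O(\varepsilon)$.

Put $W=\max(1,\|y\|_\infty)$. By \eqref{eq:sup}, $EW^2=1+O(\varepsilon)$. Reweight the probability by $W^2/EW^2$, which changes it by $O(\varepsilon)$ in total variation. The vector $y/W\in[-1,1]^n$ then has second moment matrix $Eyy^\top/EW^2=A+O(\varepsilon)$. Let $x'$ have conditionally independent signs with mean $y/W$. This changes only the diagonal of the second moment matrix, and by $O(\varepsilon)$. The coupling claim follows from \eqref{eq:sup} and the total variation bound.
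\end{proof}

\begin{lemma}\label{lem:4}
There is $C_0=C_0(\alpha_0,\alpha_1)\ge1$ such that, for each sufficiently small $\eta>0$, the following holds with high probability for some constant $k$. For every $T\subset[N]$ with $|T|\ge\alpha_0d$ there are $T'\subset T$ with $|T'|\ge(1-\eta)|T|$ and $B_0\subset[d]$ with $|B_0|\le k$ that have the properties below. Group the observations of $T'$ by their pattern $g$ on $B_0$. For the variables outside $B_0$, let $\bar x_g$ be the group means and $\Sigma$ the pooled within-group covariance matrix, with divisor $|T'|$. Then
\begin{enumerate}
\item[(i)] $\|\bar x_g\|_\infty\le\eta$, and all entries of $\Sigma-\mathrm{Id}$ have modulus at most $2\eta$;
\item[(ii)] $\|\Sigma_{BB}-\mathrm{Id}\|_F\le C_0$ whenever $|B|\le d^{1/10}$;
\item[(iii)] the spectrum of $\Sigma$ lies in $[1/C_0,C_0]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $k$, with high probability every nonempty product of at most $k+4$ distinct variables has full-sample average at most $d^{-1/3}$ in modulus. We work on this event.

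(i) We use the increment argument familiar from regularity lemmas. Start with $B_0=\emptyset$. Call a group of $T$ irregular if some $x_a$ or $x_ax_b$, with $a\ne b$ outside $B_0$, has group average above $\eta$ in modulus. If the irregular groups contain more than $\eta|T|$ observations, add to $B_0$ one such variable or pair for each of them, and repeat.

Consider the divergence from uniform of the empirical law of the pattern over $T$. By the chain rule and Pinsker's inequality, each round raises it by at least $\eta^3/2$. While $|B_0|\le k$, it is at most $\log(N/|T|)+o(1)\le\log\alpha_1$. A round adds at most $2^{|B_0|+1}$ variables. So for a large enough constant $k$ the process stops with $|B_0|\le k$. Let $T'$ be the union of the regular groups. This proves (i). Put $m=|T'|$. For small $\eta$ we have $m\ge\alpha'd$, where $\alpha'=(1+\alpha_0)/2>1$.

(ii) Let $n_g$ be the group sizes. Outside $B_0$ we have $\Sigma=S_{T'}-\sum_g(n_g/m)\bar x_g\bar x_g^\top$. Under the empirical law of the full sample, the functions $x_ax_b$, for $a<b$ in $B$, have a Gram matrix of norm at most $2$. Bessel's inequality for the indicator of $T'$ gives $\|(S_{T'})_{BB}-\mathrm{Id}\|_F^2\le4N/m$. Apply the same argument to the functions $2^{|B_0|/2}1\{x_{B_0}=g\}x_a$, $a\in B$, and the indicator of group $g$. It gives $n_g\|(\bar x_g)_B\|^2\le2N2^{-|B_0|}$. Summing over $g$ proves (ii).

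(iii) Let $X$ be the $N\times d$ data matrix. With high probability $\|X\|\le C_1\sqrt d\le C_1\sqrt m$ for a constant $C_1\ge1$, which gives the upper bound. For $u$ supported outside $B_0$ we have $u^\top\Sigma u=\|PXu\|^2/m$, where $P$ restricts to $T'$ and subtracts group means. Following \citet{rudelson}, we treat two kinds of vectors. Call a unit vector \emph{spread} if its coordinates of modulus at most $\zeta$ have Euclidean norm at least $1/(8C_1)$. The small constant $\zeta$ is chosen below.

Suppose a spread $u$ has $\|PXu\|\le\zeta\sqrt m$. The spread vectors supported outside $B_0$ contain a $\zeta$-net of size at most $(3/\zeta)^d$. For some $\tilde u$ in this net and some $t_g\in\zeta\mathbb Z$ with $|t_g|\le\sqrt d$,
\begin{equation}\label{eq:ball}
\sum_{i\in T'}(X_i\cdot\tilde u-t_{g(i)})^2\le(C_1+2)^2\zeta^2m .
\end{equation}
Fix $B_0,T',\tilde u$ and the $t_g$, and condition on the columns in $B_0$. By the Berry--Esseen theorem, applied to the small coordinates, $X_i\cdot\tilde u$ lies in a given interval of length $\zeta$ with probability at most $C\zeta$. Thus $E\exp\{-(X_i\cdot\tilde u-t)^2/\zeta^2\}\le C\zeta$ for all $t$, and \eqref{eq:ball} has probability at most $(C\zeta)^m$. The union bound is $d^{O(1)}2^N(3/\zeta)^d(C\zeta)^{\alpha'd}$. It tends to zero for a small $\zeta$ that depends only on $\alpha_0,\alpha_1$.

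If $u$ is not spread, let $u'$ consist of its at most $\zeta^{-2}$ large coordinates. For $\eta\le\zeta^2/4$, part (i) gives $u'^\top\Sigma u'\ge1/4$. Hence $\|PXu\|\ge(1/2-1/8)\sqrt m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sub}]
\emph{Upper bound.} Choose $\beta$, then $t$, then $\eta\le t^4$, each sufficiently small. Work on the events of Lemma~\ref{lem:4} and of Lemma~\ref{lem:2}, the latter with $\alpha'$ and $4C_0$ in place of $\alpha_0$ and $C_0$. Given $T$, take $T',B_0,\Sigma$ from Lemma~\ref{lem:4}. Let $A_0$ have unit diagonal and off-diagonal entries $\Sigma_{ab}/(1-\eta)^2$, so that $A_0=\Sigma+O(\eta)$. With $\vartheta=1/(4C_0)$, put
\[
A'=A_0+\vartheta(A_0-\mathrm{Id}),\qquad A=(1-t^2)A_0+t^2A'=A_0+t^2\vartheta(A_0-\mathrm{Id}).
\]
Both are correlation matrices with spectrum in $[1/(4C_0),4C_0]$.

Apply Lemma~\ref{lem:2} to $T'$ and to $A'$, extended by the identity on $B_0$, and then drop the coordinates in $B_0$. Outside $B_0$, the matrix $S_{T'}-\Sigma$ has bounded rank and bounded norm. We obtain a sign vector $x$ with $\cD(x)\le\{I(|T'|/d)+2\beta\}d$ that satisfies condition (i) of Lemma~\ref{lem:3} for $A$, with $\varepsilon=Ct^4$ and $R=\tO(1)$.

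To verify condition (ii), let $|B|\le R^p\le d^{1/10}$. Then $\|A_{BB}-\mathrm{Id}\|_F\le2C_0$. Apply Lemma~\ref{lem:3} itself to $A_{BB}$, starting from uniform signs, with $2C_0$ in place of $R$ and a small constant multiple of $\varepsilon$ in place of $\varepsilon$. In this inner application, condition (ii) concerns sets whose size is bounded in terms of $t$ and $C_0$. The off-diagonal entries of $A$ have modulus at most $4\eta$, so uniform signs satisfy it once $\eta$ is small.

Lemma~\ref{lem:3} now gives $x'$ with $Ex'x'^\top=A+F$, where $F$ has zero diagonal and $\|F\|\le Ct^4$. For large $d$ it also gives $\cD(x')\le\cD(x)+dH_2(Ct^4)$. With $w=t^2\vartheta/(1+t^2\vartheta)$ and $F'=-F/(t^2\vartheta)$,
\[
A_0=(1-w)(A+F)+w(\mathrm{Id}+F'),\qquad\|F'\|=O(t^2).
\]
The operator norm is submultiplicative for entrywise products. So the matrix with entries $\sin(\pi F'_{ab}/2)$ has norm at most $\sinh(\pi\|F'\|/2)<1$, and adding $\mathrm{Id}$ to it gives a correlation matrix. By the arcsine formula, the signs of a normal vector with this covariance have second moment matrix $\mathrm{Id}+F'$. Mix their law with that of $x'$, with weights $w$ and $1-w$, and multiply by a uniform sign. The result $x''$ has mean zero, second moment matrix exactly $A_0$, and $\cD(x'')\le\cD(x')+wd\log2$.

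Finally, independently of $x''$, draw a group $g$ with probability $n_g/|T'|$. Use the pattern $g$ on $B_0$. Elsewhere use conditionally independent signs with mean $(1-\eta)x''+\bar x_g$, whose coordinates lie in $[-1,1]$. The resulting sign vector has second moment matrix exactly $S_{T'}$. Each coordinate outside $B_0$ differs from that of $x''$ with probability at most $\eta$. Its divergence is therefore at most
\[
d\{I(|T'|/d)+2\beta+H_2(Ct^4)+w\log2+H_2(\eta)\}+k\log2 .
\]
Use \eqref{eq:dual}, the inequality $\Psi(T)\le\Psi(T')+2\eta|T|d\log2$, and the uniform continuity of $f$. As $\beta,t,\eta$ can be arbitrarily small, the upper bound follows.

\emph{Lower bound.} Let $T$ be nonrandom, $m=|T|$ and $S=S_T$. Take $\mu=0$, so $\sigma=x$ and all $u_a$ equal one function $u$. Let $L(x)$ be the expression \eqref{eq:gauss}, and let $\bar Z$ be its average over the cube. Then $2^{-d}L/\bar Z$ is an Ising model. Jensen's inequality gives $\operatorname{tr}S(S^\lambda)^{-1}\le d$, so
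\[
\Psi(T)\ge-m\log\det S^\lambda-2m\log\bar Z .
\]
By \eqref{eq:mp} and Markov's inequality, it suffices to show for each fixed $\lambda$ that
\[
E\bar Z=E_v\{E_\xi u(\xi\cdot v)\}^d\le e^{o(d)},\qquad v\sim N(0,\mathrm{Id}/m).
\]
Since $u$ is bounded, we may restrict to $\|v\|^2\le C$. Let $\mathcal I=\{i:|v_i|>d^{-1/4}\}$, so $|\mathcal I|\le C\sqrt d$, and let $r=\sum_{i\notin\mathcal I}v_i^2$. Replacing the signs outside $\mathcal I$ by normal variables changes $E_\xi u(\xi\cdot v)$ by $o(1)$. Put $s=1-\lambda^2+\lambda^2r$ and $\iota(s)=(s-1-\log s)/2$, so that $0\le\iota(s)\le\iota(r)$. From $z^2/(2s)\ge z-s/2$,
\[
Eu(y+\sqrt r\,g)=\frac{\sqrt{e/s}}2\sum_\pm e^{-(1\pm\lambda y)^2/(2s)}\le e^{\iota(s)}\cosh(\lambda y).
\]
Consequently $E_\xi u(\xi\cdot v)\le\exp\{\iota(r)+\|v_{\mathcal I}\|^2/2+o(1)\}$. There are $e^{o(d)}$ possible sets $\mathcal I$. For a fixed set of size $j\le C\sqrt d$, the variables $m\|v_{\mathcal I}\|^2$ and $mr$ are independent chi-squares. We have $Ee^{d\|v_{\mathcal I}\|^2/2}=(1-d/m)^{-j/2}=e^{o(d)}$. The density of $r$ is $e^{o(d)}r^{-j/2-1}e^{-m\iota(r)}$. Since $m/d\to\alpha>1$, Stirling's formula gives $Ee^{d\iota(r)}=e^{o(d)}$.
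\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Split the sample into $K$ blocks of nearly equal size and apply Example~\ref{ex:mem} to each. With weights proportional to the block sizes, the mixture converges to the empirical distribution. The observations are distinct with high probability.

(b) Take $K-1$ blocks of size $\lfloor(1-\varepsilon)d\rfloor$ and one block with the remaining observations. Example~\ref{ex:mem}, Proposition~\ref{prop:sub} and \eqref{eq:part} give the lower bound on $G_K$ as $\varepsilon\to0$.

For the upper bound, put $\varphi(a)=2a\log2$ for $a\le1$ and $\varphi(a)=f(a)$ for $a>1$. This function is upper semicontinuous, since $f(1)=1<2\log2$. By Proposition~\ref{prop:sub} there is a sequence $\varepsilon_d\to0$ such that, with high probability, $\Psi(T)\le\{f(|T|/d)+\varepsilon_d\}d^2$ whenever $|T|\ge(1+\varepsilon_d)d$. On these events, every sequence of subsamples with $|T|/d\to a$ has $\limsup\Psi(T)/d^2\le\varphi(a)$.

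It remains to maximize $\sum_k\varphi(a_k)$ over $a_k\ge0$ with $\sum_ka_k=\alpha>K$. The maximum is attained, and some $a_k$ exceeds one. If two of them, $a$ and $a'$, exceed one, convexity gives
\[
f(a)+f(a')\le f(1)+f(a+a'-1)<\varphi(1)+\varphi(a+a'-1).
\]
If some $a_k<1$, raising it slightly and lowering the largest one increases both terms. The unique maximizer, up to order, is therefore $(1,\dots,1,\alpha-K+1)$. Compactness and \eqref{eq:part} give the limit of $G_K$. Also $\Lambda_K=G_K-G_1$.

(c) Put $c_k=2\sum_{i\in T_k}\log\{2^d\hat q_k(X_i)\}\le\Psi(T_k)$. On $T_k$ the fitted mixture is at most $K\hat q_k$, so $\sum_kc_k\ge G_K-o_P(d^2)$. By uniqueness of the maximizer, the class sizes divided by $d$ converge to $(1,\dots,1,\alpha-K+1)$. Each $c_k/d^2$ must then converge to its upper bound. For $k<K$ this bound is $2\log2$, which is the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mid}]
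Fix $\alpha>K$ and split the sample into blocks with sizes between $\alpha d$ and $2\alpha d$. The gain $G_K\ge0$ is at most the sum of the gains of the blocks. By Theorem~\ref{thm:main} and bounded convergence, each block has expected gain at most $2Kd^2$ for large $d$. As $\alpha$ is arbitrary, $G_K=o_P(Nd)$.

Let $\hat p$ be a $K$-component mixture with log-likelihood at least $\ell_K-1$, and let $m=\lfloor(1-\varepsilon)d\rfloor$. Since $\log N=o(d)$, with high probability Example~\ref{ex:mem} applies to all $N$ cyclic intervals of $m$ indices. By averaging, one such interval $T$ has
\[
\sum_{i\in T}\log\{2^d\hat p(X_i)\}\le mG_K/(2N)=o_P(d^2).
\]
Choose an Ising model $q$ with $q(X_i)\ge1/(2m)$ on $T$. Replacing $\hat p$ by $(1-m/N)\hat p+(m/N)q$ raises the log-likelihood by at least
\[
md\log2-m\log(2N)+N\log(1-m/N)-o_P(d^2)=md\log2-o_P(d^2).
\]
Let $\varepsilon\to0$.
\end{proof}

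\begin{proof}[Proof of Theorem~\ref{thm:large}]
Put $n=N/d^2$, $D=d(d-1)/2$ and $\ell_0=\sum_i\log p(X_i)$. Fix a small $\varepsilon>0$, then a small constant $\gamma>0$, then a large constant $s$. Let $\tau=\gamma\min(\log n,d)$, which tends to infinity.

\emph{Step 1: a large family of perturbations.} Let $\phi_{ab}(x)=(1+x_a)(1+x_b)/4$ for $a<b$. For $\theta\in\mathbb R^D$ put $Z(\theta)=E_pe^{\theta\cdot\phi}$ and $L_\theta=e^{\theta\cdot\phi}/Z(\theta)$. Then $pL_\theta$ is an Ising model with the main effects of $p$. Let $U_\theta$ be the symmetric matrix with entries $\theta_{ab}$ and zero diagonal.

Draw $\theta$ uniformly from the grid $sD^{-1/2}\{-Q,\dots,Q\}^D$, where $Q=\lfloor\sqrt\tau/s\rfloor$. Its entries have modulus at most $(\tau/D)^{1/2}\le d^{-1/2}$. By Jensen's inequality and symmetry, $Z(\theta)\ge1$ with probability at least $1/2$. By Hoeffding's lemma, $E_\theta Z(50\theta)\le e^{1250\tau}\le n$. With high probability $\|U_\theta\|\le C(\tau/d)^{1/2}$ for an absolute constant $C$. So at least a quarter of the grid, including $0$, satisfies
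\begin{equation}\label{eq:good}
E_pL_\theta^{50}\le5n,\qquad\|U_\theta\|\le C(\tau/d)^{1/2}.
\end{equation}
Starting from $0$, choose greedily among these a set $\mathcal A$ whose elements differ pairwise in at least $\varepsilon D$ coordinates. Then $|\mathcal A|\ge2^{-D-2}(2Q+1)^{(1-\varepsilon)D}$.

\emph{Step 2: near orthogonality.} Let $\theta\ne\theta'$ be in $\mathcal A$, put $\Delta=\theta-\theta'$, and let $\vartheta$ lie on the segment from $2\theta$ to $2\theta'$. We use the Hubbard--Stratonovich representation. The matrix $J'=J+U_\vartheta/4+(M+1)\mathrm{Id}$ is positive semidefinite. Let $x\sim pL_\vartheta$ and let $g$ be an independent standard normal vector. Given $J'^{1/2}x+g$, the coordinates of $x$ are independent with means $\tanh y_a$, where
\begin{equation}\label{eq:hs}
y=h+Jx+(M+1)x+U_\vartheta(\mathbf 1+x)/4+J'^{1/2}g .
\end{equation}
It follows that
\[
\operatorname{Var}(\Delta\cdot\phi)\ge\frac1{16}\sum_{a<b}\Delta_{ab}^2\,E\big(\operatorname{sech}^2y_a\,\operatorname{sech}^2y_b\big).
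\]
For every $x$, \eqref{eq:good} shows that at most $C\gamma d\le\varepsilon d/8$ coordinates of $U_\vartheta(\mathbf 1+x)$ exceed one in modulus. At least $\varepsilon D/2$ pairs avoid these coordinates and have $\Delta_{ab}^2\ge s^2/D$. For such a pair, the expectation over $g$ is at least a positive constant depending only on $M$. Hence $\operatorname{Var}(\Delta\cdot\phi)\ge c\varepsilon s^2$. This variance is the second derivative of $\log Z$ in the direction $\Delta$. Writing $a_\theta=(E_pL_\theta^2)^{1/2}$, we get for large $s$
\[
\frac{E_pL_\theta L_{\theta'}}{a_\theta a_{\theta'}}=\frac{Z(\theta+\theta')}{\{Z(2\theta)Z(2\theta')\}^{1/2}}\le e^{-c\varepsilon s^2/2}\le\varepsilon .
\]
Taking $\theta'=0$ shows that $a_\theta\ge1/\varepsilon$ for $\theta\ne0$.

\emph{Step 3: large scores.} Put $B=n^{1/20}$, $\bar L_\theta=\min(L_\theta,B)$ and $r_\theta=(\bar L_\theta-E_p\bar L_\theta)/a_\theta$. By \eqref{eq:good}, $E_pL_\theta^21\{L_\theta>B\}\le1/n$. For distinct nonzero $\theta,\theta'\in\mathcal A$ it follows that
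\[
|r_\theta|\le B,\qquad1-2\varepsilon^2\le E_pr_\theta^2\le1,\qquad E_pr_\theta r_{\theta'}\le\varepsilon .
\]
Take $K-1$ disjoint subsets of $\mathcal A\setminus\{0\}$ of the largest possible common size $e^H$. Then
\[
(1-\varepsilon-o(1))(D/2)\log\tau\le H\le D\log\tau ,
\]
and in particular $H/N\le(\log\log n)/n$. On one of these subsets let $Y_\theta=N^{-1/2}\sum_ir_\theta(X_i)$, and let $Y'$ be a centered normal vector with the same covariance. The Sudakov--Fernique inequality gives $E\max Y'_\theta\ge(1-o(1))\{2(1-2\varepsilon)H\}^{1/2}$.

We compare $Y$ and $Y'$ by the smoothing and interpolation method of \citet{cck}. The function $F(y)=\kappa^{-1}\log\sum_\theta e^{\kappa y_\theta}$ is within $H/\kappa$ of the maximum. Its third derivative is at most $C\kappa^2$ on directions of supremum norm one. Differentiate $EF(\sqrt tY+\sqrt{1-t}Y')$ in $t$. Treat $Y'$ by Gaussian integration by parts, and each summand of $Y$ by Taylor expansion. The second-order terms cancel, and each observation leaves an error $O(\kappa^2B^3N^{-3/2})$. With $\kappa=n^{1/10}\sqrt H$,
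\[
|E\max Y_\theta-E\max Y'_\theta|\le H/\kappa+C\kappa^2B^3/\sqrt N=o(\sqrt H).
\]
The variance bound for suprema of bounded centered empirical processes \citep[Corollary 1.1]{klein} gives $\operatorname{Var}\max Y_\theta\le1+2BN^{-1/2}E\max Y_\theta$. So with high probability the $k$th subset contains a $\theta_k$ with $Y_{\theta_k}\ge z:=\{2(1-3\varepsilon)H\}^{1/2}$, for each $k<K$.

\emph{Step 4: the mixture.} Give $pL_{\theta_k}$ the weight $z/(\sqrt Na_{\theta_k})$, and give $p$ the remaining weight. The resulting mixture $p'$ satisfies
\[
p'/p\ge1+zN^{-1/2}\Big(\sum_kr_{\theta_k}-K/n\Big),
\]
and the right side is uniformly $1+o(1)$. Since $B^2(H/N)^{1/2}\to0$, Hoeffding's inequality and a union bound over all choices of the $\theta_k$ give, with high probability,
\[
\frac1N\sum_i\Big\{\sum_kr_{\theta_k}(X_i)\Big\}^2\le K-1+K^2\varepsilon+o(1).
\]
Expanding the logarithm to second order and using $\sqrt N/n=o(z)$, we obtain
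\[
2(\ell_K-\ell_0)\ge2\sum_i\log\frac{p'(X_i)}{p(X_i)}\ge\{K-1-K^2\varepsilon-o(1)\}z^2\ge\{1-O(\varepsilon)\}\nu_K\log\tau .
\]
As $\varepsilon$ is arbitrary, it remains to show that $\ell_1-\ell_0=O_P(d^2)$.

\emph{Step 5: the null fit.} Related anti-concentration bounds appear in \citet{dagan}. Let $F(x)=u\cdot x+\sum_{a<b}U_{ab}x_ax_b+\text{constant}$, with $E_pF=0$, and put $|F|_*=\|U\|_F+\|u\|/\sqrt d$. A sign with mean $\tanh y$ is uniform with probability $1-|\tanh y|$ and constant otherwise. By \eqref{eq:hs} with $\vartheta=0$, $p$ is thus a mixture of uniform laws on subcubes, in which any two given coordinates are both free with probability at least $c$.

On a subcube with free set $\mathcal F$, Bonami's inequality for quadratic polynomials gives
\[
E|F|\ge c(EF^2)^{1/2}\ge c'\max\big(\|U_{\mathcal{FF}}\|_F,\ \|u_{\mathcal F}\|-\sqrt d\,\|U\|_F\big).
\]
Over the random subcube, $E\|U_{\mathcal{FF}}\|_F\ge c\|U\|_F$ and $E\|u_{\mathcal F}\|\ge c\|u\|$. Hence $E_p|F|\ge c|F|_*$. The function $e^{-t}-1+t$ is convex and increasing for $t\ge0$, and $e^F-1-F\ge e^{-|F|}-1+|F|$. Jensen's inequality gives $\log E_pe^F\ge c|F|_*^2$ when $|F|_*\le1$. By convexity along rays, $\log E_pe^F\ge c|F|_*$ otherwise.

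The sample mean of $F$ is at most $\delta|F|_*$. Here $\delta$ is the Frobenius error of the sample second moments plus $\sqrt d$ times the Euclidean error of the sample mean, so $E\delta^2\le4d^2/N\to0$. With high probability, therefore,
\[
\ell_1-\ell_0=\sup_F\Big\{\sum_iF(X_i)-N\log E_pe^F\Big\}\le CN\delta^2=O_P(d^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Every subsequence has a further subsequence of one of three kinds. If $N/d$ has a finite limit, use Theorem~\ref{thm:main}(b) and the monotonicity of $f$. If $N/d\to\infty$ and $N\le d^3$, sum Proposition~\ref{prop:mid} over the added components. If $N>d^3$, use Theorem~\ref{thm:large}. The chi-square critical value is $(1+o(1))\nu_K$, the AIC threshold is $2\nu_K$, and $4\log2>2$.
\end{proof}

\end{document}
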